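# The Growth Factor of the Generalized Jacobi Method for Dual Quaternion Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Jacobi method diagonalizes a dual quaternion Hermitian matrix by repeatedly eliminating the off-diagonal element with the largest standard part. Its rotations can enlarge the dual part, which the known error analysis assumes to be bounded. In this paper, we study the worst-case growth factor of the dual part in exact arithmetic. For matrices of order $n$, we prove that it is at most $\exp(O(n^{7/3}\log^2 n))$, whatever the eigenvalue gaps and the tolerance. We also prove that it equals $\exp(n^{2+o(1)})$ when the tolerance, relative to the first pivot, lies between $\exp(-n^{o(1)})$ and $1/2$. The lower bound holds already for real matrices. The growth can reach the output: in the worst case, the dual part of a well-separated eigenvalue is returned with an error of at least $\exp(n^{2-o(1)})$ times the tolerance.

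## 1. Introduction

Dual quaternions encode rigid motions, and Hermitian matrices over them occur in pose estimation and formation control. Qi and Luo [12] showed that such a matrix is unitarily diagonalizable with dual numbers as eigenvalues. Power methods [3, 4] and a Rayleigh quotient iteration [6] have been developed to compute these eigenvalues.

Chen and Zhang [2] extended the Jacobi method to this setting, and Ding, Li and Wei [5] gave another extension. In Algorithm 1 of [2], the standard part behaves as in the classical Jacobi method. The update of the dual part, however, divides by a difference of diagonal elements. Accordingly, the error estimate for the dual parts of the eigenvalues [2, Theorem 3.5] assumes a bound $R$ on the dual off-diagonal elements of the iterates. Its constant grows linearly with $R$, and no estimate of $R$ is given.

This suggests the question that Wilkinson [17] asked about Gaussian elimination: by what factor can the entries grow? Let $\rho_n(\epsilon)$ be the worst-case growth factor of the dual part at relative tolerance $\epsilon$ (Definition 2.1). We prove the following results in exact arithmetic.

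1. For all $\epsilon>0$, $\log\rho_n(\epsilon)=O(n^{7/3}\log^2n)$. Thus the boundedness assumption always holds, uniformly in the tolerance and the spectrum (Theorem 3.3).
2. If $\exp(-n^{o(1)})\le\epsilon\le1/2$, then $\log\rho_n(\epsilon)=n^{2+o(1)}$. The lower bound holds for real matrices and every tie-breaking rule (Theorem 4.8 and Corollary 4.9).
3. For every $\epsilon\le n^{-2}$, there is an input of bounded norm with an eigenvalue gap of at least $1/2$ for which the corresponding computed dual part is wrong by at least $\epsilon\exp(n^{2-o(1)})$ (Theorem 4.10).

For comparison, Gaussian elimination has growth factor $2^{n-1}$ under partial pivoting [17] and quasi-polynomial growth factor under complete pivoting [14].

For real matrices, the dual part of an iterate is a directional derivative of the classical Jacobi iterate along a fixed pivot sequence. Our bounds therefore also describe the sensitivity of the classical method. Parlett and Le [11] studied forward instability for the QR algorithm. Convergence and transient growth of differentiated iterations are studied in [8, 10, 13] under contraction or strong convexity assumptions, which are not available here. Convergence of the eigenvectors in the classical method is treated in [19]. We have not found an earlier bound on the growth factor that depends only on $n$, or a superexponential lower bound.

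Our upper bound builds on the observation of van Kempen [16] and Wilkinson [18] that off-diagonal elements inside a tight, isolated eigenvalue cluster are small. The lower bound uses lifts defined by signs, in the spirit of Bilu and Linial [1]. It also uses the trace inequality of [15] to handle dependent random matrices, an idea taken from Garg, Lee, Song and Srivastava [7].

Section 2 recalls the algorithm and the inequalities we need. Section 3 proves the upper bounds, and Section 4 constructs the matrices with large growth. Section 5 contains final remarks.

## 2. Preliminaries

### 2.1. The generalized Jacobi method

A dual quaternion Hermitian matrix has the form $\hat Q=A+B\varepsilon$, where $\varepsilon^2=0$. The standard part $A$ and the dual part $B$ are quaternion Hermitian matrices of order $n\ge2$. If $\lambda$ is a simple eigenvalue of $A$ with unit eigenvector $v$, the corresponding eigenvalue of $\hat Q$ is $\lambda+(v^*Bv)\varepsilon$ [12].

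We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral norm, the Frobenius norm and the largest modulus of an entry. Put
$$p(A)=\max_{i\ne j}|a_{ij}|,\qquad S(A)^2=\sum_{i\ne j}|a_{ij}|^2,\qquad [A,K]=AK-KA.$$

**Algorithm 1** ([2, Algorithm 1]). Given $\hat Q$ and a tolerance $\epsilon>0$, repeat the following while $p(A)\ge\epsilon$, and then return the diagonal.

1. Choose a pivot $(k,l)$, $k\neq l$, with $|a_{kl}|=p(A)$.
2. Choose a unitary quaternion matrix $U$, acting on coordinates $k,l$, such that $A'=U^*AU$ has $a'_{kl}=0$.
3. Let $K_{kl}=-K_{lk}^*=(U^*BU)_{kl}/(a'_{ll}-a'_{kk})$, and let the other entries of $K$ be zero. Conjugate $\hat Q$ by the Givens matrix $U(I+K\varepsilon)$. This replaces $A$ by $A'$ and $B$ by
$$B'=U^*BU+[A',K].\tag{2.1}$$

The matrix $U$ is unique up to the order of its two columns and unit quaternion factors. These choices only permute later entries and multiply them by unit quaternions, so they do not affect our statements. We take the diagonal and off-diagonal entries of its $2\times2$ block to have moduli $\cos\theta$ and $\sin\theta$, where $0<\theta\le\pi/4$. With $p=p(A)$, we have
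$$\sin2\theta=\frac{2p}{|a'_{kk}-a'_{ll}|},\qquad S(A')^2=S(A)^2-2p^2.\tag{2.2}$$
The larger of the two diagonal elements rises by $p\tan\theta$, and the smaller falls by the same amount.

Let $U_t$ be the product of the first $t$ matrices $U$, and let $\mathcal K_t=\sum_{r\le t}U_rK_rU_r^*$. By (2.1), the iterates are
$$A^{(t)}=U_t^*AU_t,\qquad B^{(t)}=U_t^*(B+[A,\mathcal K_t])U_t.\tag{2.3}$$
Suppose the matrices are real and iteration $t$ produces the columns $u,w$ of $U_t$. Its term in $\mathcal K_t$ is then $\kappa\,u\wedge w$, where $u\wedge w=uw^T-wu^T$ and $\kappa$ is determined by
$$u^T(B+[A,\mathcal K_t])w=0.\tag{2.4}$$

**Definition 2.1.** The **growth factor** $\rho_n(\epsilon)$ is the supremum of $\|B^{(t)}\|_{\max}/\|B\|_{\max}$ over all inputs of order $n$ with $p(A)\le1$ and $B\ne0$, all runs with tolerance $\epsilon$, and all $t$. We put $\rho_n=\sup_{\epsilon>0}\rho_n(\epsilon)$.

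Scaling $A$ and $\epsilon$ together does not change $B^{(t)}$. Hence $\rho_n$ bounds the growth for every input.

### 2.2. Some inequalities

The theorems of Schur, Weyl, Cauchy and Hoffman–Wielandt extend to quaternion Hermitian matrices through the complex adjoint matrix. So does the next proposition.

**Proposition 2.2** ([9, Theorem 2]). *Let $H=\begin{bmatrix}H_1&E^*\\E&H_2\end{bmatrix}$ be Hermitian. If the spectra of $H_1$ and $H_2$ have distance $\eta>0$, then the ordered eigenvalues of $H$ and $H_1\oplus H_2$ differ by at most $\|E\|^2/\eta$.*

The following is [15, Corollary 3.3] for the Frobenius norm, combined with Jensen's inequality.

**Proposition 2.3.** *There is a probability measure $\mu_0$ on $\mathbb R$ such that all complex Hermitian matrices $H_1,\dots,H_b$ satisfy*
$$\operatorname{tr}\exp\Big(\sum_jH_j\Big)\le\int\big\|e^{(1+\mathrm i\tau)H_b/2}\cdots e^{(1+\mathrm i\tau)H_1/2}\big\|_F^2\,d\mu_0(\tau).$$

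Finally, let $\sigma_t$ be independent uniform signs, and let $Z_t$ depend only on earlier signs. The standard exponential martingale bound gives, for $y,V>0$,
$$\Pr\Big(\Big|\sum_t\sigma_tZ_t\Big|>yV,\ \sum_tZ_t^2\le V^2\Big)\le2e^{-y^2/2}.\tag{2.5}$$

## 3. Upper Bounds for the Growth Factor

We first show that the growth in one iteration is controlled by its angle.

**Lemma 3.1.** *Every iteration satisfies $\|B'\|_{\max}\le(1+\sin2\theta)^2\|B\|_{\max}$.*

*Proof.* Let $\tilde B=U^*BU$. Then
$$\|\tilde B\|_{\max}\le(\cos\theta+\sin\theta)^2\|B\|_{\max}=(1+\sin2\theta)\|B\|_{\max}.$$
The commutator in (2.1) cancels the pivot entries of $\tilde B$ and has zero diagonal. Its other nonzero entries have modulus $|a'_{jk}||K_{kl}|$ or $|a'_{jl}||K_{kl}|$ with $j\ne k,l$. Since the pivot is maximal, $|a'_{jk}|,|a'_{jl}|\le\sqrt2p$. By (2.2), these entries are at most $\|\tilde B\|_{\max}\sin2\theta$. ∎

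The next theorem concerns only the standard part, so it applies to the classical Jacobi method as well.

**Theorem 3.2.** *There is an absolute constant $C$ such that the angles of every run of Algorithm 1 satisfy $\sum_t\theta_t\le Cn^{7/3}\log^2n$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Before each iteration, number the coordinates so that the diagonal is $d_1\ge\dots\ge d_n$. Put
$$D_j=\sum_{i\le j}(\lambda_i-d_i),\qquad F(x)=\sum_i(\lambda_i-x)_+-\sum_i(d_i-x)_+.$$
These quantities are nonnegative by Schur's theorem. They never increase, because each iteration moves two diagonal elements apart. A pivot $(k,l)$ with $k\le j<l$ lowers $D_j$ by at least $p\theta$. Also,
$$F(x)\le D_j\quad\text{for } j=\#\{i:\lambda_i>x\}.\tag{3.1}$$

Fix a scale $\sigma\in2^{\mathbb Z}$ and consider the iterations with $\sigma/2<p\le\sigma$. Before each of them $S\le n\sigma$, so by the Hoffman–Wielandt inequality,
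$$\sum_i(\lambda_i-d_i)^2\le n^2\sigma^2.\tag{3.2}$$
By (2.2), there are at most $2n^2$ such iterations. Split $\{1,\dots,n\}$ into *clusters* by cutting at each gap $\gamma_j=\lambda_j-\lambda_{j+1}>n^5\sigma$.

A pivot that crosses such a gap has $d_k-d_l\ge\gamma_j/2$, and hence $\theta\le\sin2\theta\le4\sigma/\gamma_j$. Summing over $j$ and all scales $\sigma<\gamma_j/n^5$, these pivots contribute at most $16/n^2$ to the total angle.

Now fix a cluster $\{a+1,\dots,b\}$ at scale $\sigma$. Let $\mu$ be the eigenvalue at a median index of the cluster. Let $r$ count its indices with $|\lambda_i-\mu|>\sigma/4$. We claim that the pivots of scale $\sigma$ inside this cluster have total angle at most $80r^{3/2}n$.

Consider the principal submatrix on a union of clusters. By Weyl's inequality and (3.2), its eigenvalues are within $2n\sigma$ of the corresponding $\lambda_i$. The same holds for the complementary submatrix. Proposition 2.2 improves this distance to $2\sigma/n^3\le\sigma/4$.

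If $r=0$, the submatrix on our cluster is therefore within $\sigma/2$ of $\mu I$ and contains no pivot. Let $r\ge1$. Taking traces of the leading submatrices gives $D_a,D_b\le n\sigma/4$. With (3.2), this yields
$$D_j\le2\sqrt r\,n\sigma\quad\text{if } a\le j\le b \text{ and } \min(j-a,b-j)\le r.\tag{3.3}$$
A pivot $k<l$ with $k\le a+r$ or $l>b-r$ lowers $D_k$ or $D_{l-1}$, respectively, by at least $\sigma\theta/2$. At most $2r$ quantities in (3.3) are involved. Hence these pivots have total angle at most $8r^{3/2}n$.

The remaining pivots have $a+r<k<l\le b-r$. The least eigenvalue of the submatrix on $a+1,\dots,a+r+1$ is at least $d_{a+r+1}-r\sigma$. By interlacing inside the cluster, it is at most $\mu+\sigma/2$. Together with the symmetric argument, this gives $|d_k-\mu|,|d_l-\mu|\le(r+1)\sigma$.

Both elements thus lie in $\mathcal J=[\mu-3r\sigma,\mu+3r\sigma]$ before and after the iteration, which lowers $\int_{\mathcal J}F$ by $p^2>\sigma^2/4$. By (3.1) and (3.3), $F(x)\le2\sqrt r\,n\sigma$ for $x\in\mathcal J$ with $|x-\mu|>\sigma/4$. Since $F$ is $n$-Lipschitz, $F\le3\sqrt r\,n\sigma$ on all of $\mathcal J$. So there are at most $72r^{3/2}n$ remaining pivots, and the claim follows.

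Let $r_\sigma$ be the sum of the numbers $r$ over the clusters at scale $\sigma$. The pivots inside these clusters contribute at most
$$\min\{2n^2,\,80r_\sigma^{3/2}n\}\le(2n^2)^{1/3}(80r_\sigma^{3/2}n)^{2/3}\le24n^{4/3}r_\sigma.$$
If an index $i$ is counted in $r_\sigma$, some gap between it and the median exceeds $\sigma/(4n)$. At every scale below $\sigma/(4n^6)$, its cluster therefore has at most half its present size. Each index is thus counted at $O(\log^2n)$ scales, and $\sum_\sigma r_\sigma=O(n\log^2n)$. ∎

**Theorem 3.3.** *We have $\rho_n\le\exp(4Cn^{7/3}\log^2n)$. For $0<\epsilon\le1$, we also have $\rho_n(\epsilon)\le4^{1+n^2\log(n/\epsilon)}$.*

*Proof.* The factor in Lemma 3.1 is at most $\min\{e^{4\theta},4\}$, so Theorem 3.2 gives the first bound. If $p(A)\le1$, then (2.2) gives $S(A^{(t)})\le ne^{-t/n^2}$. Hence there are at most $1+n^2\log(n/\epsilon)$ iterations. ∎

We obtain a version of [2, Theorem 3.5] without the boundedness assumption. Only the eigenvalue in question needs to be simple.

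**Corollary 3.4.** *Let $\lambda+\eta\varepsilon$ be an eigenvalue of $\hat Q$. Suppose that $\lambda$ is a simple eigenvalue of $A$ at distance at least $\gamma\ge2n\epsilon$ from the others. Then Algorithm 1 returns a diagonal element $d+b\varepsilon$ with*
$$|d-\lambda|\le n\epsilon,\qquad |b-\eta|\le6n^2\rho_n\|B\|_{\max}\,\epsilon/\gamma.$$

*Proof.* The final iterate has $S(A^{(t)})\le n\epsilon$. By Weyl's inequality, one diagonal element $d=d_i$ is within $n\epsilon$ of $\lambda$, and the others are at distance at least $\gamma/2$. Let $v$ be the unit eigenvector of $A^{(t)}$ for $\lambda$, with $v_i\ge0$. The eigenvalue equation bounds the norm of its other components by $2n\epsilon/\gamma$. So $v$ is within $3n\epsilon/\gamma$ of the $i$th coordinate vector. By (2.3), $\eta=v^*B^{(t)}v$. It remains to use $\|B^{(t)}\|\le n\rho_n\|B\|_{\max}$. ∎

## 4. Lower Bounds for the Growth Factor

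The input matrices in this section are real. We first prescribe a long sequence of rotations. The requirement that they be Jacobi rotations is linear in $A$, and so is a condition that makes them amplify the dual part. The main difficulty is to solve these equations while keeping all other off-diagonal entries below the pivot throughout the run.

Fix an integer $\nu\ge1$, let the integer $m$ tend to infinity, and put
$$q=m^\nu,\quad \ell=m^2,\quad M=qm^5,\quad T=4mq^4,\quad c=\sqrt{\tfrac m{m+1}},\quad s=\sqrt{\tfrac1{m+1}}.$$
Constants may depend on $\nu$. We write $x\lesssim y$ for $|x|\le(\log m)^{O(1)}y$. An event is *very likely* if its failure probability decays faster than every power of $1/m$. All dimensions below are polynomial in $m$. We may therefore take union bounds over entries and times, and the factor $c^\ell\le2^{-m/2}$ absorbs all polynomial factors.

### 4.1. A sequence of rotations

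We use $N=O(q^2m^6)$ positions, each with an integer *level* that will be its diagonal element. Position $0$ is the *carrier* and starts at level $0$. There are initially $M$ other positions at each integer level in $[-2qm,2qm]$, and $2q^2$ more at level $0$.

The level of the carrier moves by unit steps $\pi_t=\pm1$. It makes the cycles $0\to b\to-b\to0$ for $b=m,3m,\dots,(2q-1)m$, and it runs through this list $q^2$ times. This takes $T$ steps.

When step $t$ moves the carrier from $x$ to $x+\pi_t$, it also moves a *partner* $j_t\ne0$ from level $x-\pi_t(m-1)$ to level $x-\pi_tm$. The partner must differ from the preceding $3\ell$ partners. We call such a sequence $(j_t)$ a *schedule*, and write $d_{t,j}$ for the level of position $j$ after step $t$.

**Lemma 4.1.** *All levels stay in $[-2qm,2qm]$. However the earlier partners were chosen, there are at least $M/2$ choices for $j_t$.*

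*Proof.* The first assertion is immediate. Count the non-carrier positions at each level. A monotone run of the carrier from $x$ to $x'$ in direction $\pi$ transfers one unit of this count from $x'-\pi m$ to $x-\pi m$. A cycle therefore transfers one unit from each of $\pm(b-m)$ to $\pm(b+m)$. Each pass through the list carries two of the extra units at level $0$ out to $\pm2qm$. Thus every count is at least $M$ between cycles and at least $M-3$ during a cycle. Finally, $M-3-3\ell\ge M/2$. ∎

Given a schedule and signs $\sigma\in\{\pm1\}^T$, we define orthonormal bases $(f_{t,j})_j$ of $\mathbb R^N$, called *frames*. Frame $0$ is the standard basis. Put $u_t=f_{t,0}$, $w_t=f_{t,j_t}$ and $e_t=\sigma_tf_{t-1,j_t}$. Step $t$ changes only two vectors:
$$u_t=cu_{t-1}+se_t,\qquad w_t=-su_{t-1}+ce_t.\tag{4.1}$$
We will often use the following consequence of the rule for partners.

**(F)** Up to the signs $\sigma_{r+1},\dots,\sigma_{r+3\ell}$, the vectors $u_r,e_{r+1},\dots,e_{r+3\ell}$ are distinct members of frame $r$.

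Write $x\odot y=(xy^T+yx^T)/\sqrt2$ and $X_t=\sum_jd_{t,j}f_{t,j}f_{t,j}^T$. The matrix $\begin{bmatrix}0&\sqrt m\\\sqrt m&1-m\end{bmatrix}$ has eigenvalues $1,-m$, with eigenvectors $(c,s)$ and $(-s,c)$. Hence
$$X_t-X_{t-1}=\pi_t\sqrt{2m}\;u_{t-1}\odot e_t.\tag{4.2}$$

The entries that we will prescribe correspond to the matrices $P_{0,j}=f_{0,j}f_{0,j}^T$ and, for $1\le t\le T$,
$$P_{t,0}=u_{t-1}\odot e_t,\qquad P_{t,i}=w_{t-i}\odot e_t\quad(1\le i\le\min\{\ell,t-1\}).$$
Their index set $\mathcal I$ has at most $m^{4\nu+7}$ elements. For fixed $t\ge1$, they form an orthonormal basis of a space $\mathcal P_t$. Another orthonormal basis of $\mathcal P_t$ is
$$u_r\odot e_t,\ e_{r+1}\odot e_t,\ \dots,\ e_{t-1}\odot e_t,\qquad r=\max\{0,t-\ell-1\}.\tag{4.3}$$
By (F), $\mathcal P_r\perp\mathcal P_t$ when $1\le r<t\le r+\ell$.

For symmetric $Y$, define $\Phi Y=(\langle P_{t,i},Y\rangle)_{(t,i)\in\mathcal I}$ using the Frobenius inner product. Then $\Phi\Phi^*=I+L+L^T$, where $L$ is strictly block lower triangular with blocks indexed by $t$.

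**Lemma 4.2.** *There is a schedule for which uniform random signs give $\mathbb E\,2^{\|\Phi\|^2/2}\le4N^2$.*

*Proof.* Choose each partner uniformly among the admissible ones, independently of the signs. It suffices to prove the bound with the expectation taken over both choices.

For $0\le b\ell<T$, let window $b$ consist of the steps $b\ell<t\le\min\{(b+2)\ell,T\}$. Let $I_b$ contain the carrier and the partners in this window. Let $\Pi_b$ be the orthogonal projection onto the span of $f_{b\ell,i}\odot f_{b\ell,j}$ for distinct $i,j\in I_b$.

By (F), the $P_{t,i}$ in this window with $t>(b+1)\ell$ are orthonormal and lie in the range of $\Pi_b$. For $b=0$, this holds for the whole window. Thus $\Phi^*\Phi\preceq I+\Sigma_0+\Sigma_1$, where $\Sigma_0$ and $\Sigma_1$ sum the $\Pi_b$ over even and odd $b$. It is enough to prove $\mathbb E\operatorname{tr}2^{\Sigma_i}\le2N^2$ for $i=0,1$.

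Define the convex function $\psi$ by $\psi(x)=x^2$ for $|x|\le4\ell$ and $\psi(x)=8\ell|x|-16\ell^2$ otherwise. Let $V_t$ be the operator that multiplies the $(i,j)$ entry in frame $t$ by
$$2-\frac{\psi(d_{t,i}-d_{t,j})}{32\ell qm}\in[1,2].$$
Let $V,V'$ be these operators at the beginning and end of window $b$. For real $\tau$, put $W=2^{(1+\mathrm i\tau)\Pi_b/2}$. We claim that, conditionally on everything before the window,
$$\mathbb E[W^*V'W]\preceq V.\tag{4.4}$$

First condition also on the partners in the window. Work in the frame at its beginning, and split the matrix entries according to whether none, one or both of their indices lie in $I_b$. The operators $V,V',W$ preserve these three subspaces.

* If neither index lies in $I_b$, then $W^*V'W=V$.
* If both do, then $W^*V'W\preceq2W^*W$. This bound multiplies diagonal entries by $2$, as $V$ does, and off-diagonal entries by $4$.
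* If exactly one does, then $W=I$. Averaging over the partners' signs makes $V'$ diagonal in the initial frame of the window. For $i\in I_b$ and $j\notin I_b$, the term $\psi(d_i-d_j)$ is replaced by $\sum_{i'}(f_i^Tf'_{i'})^2\psi(d'_{i'}-d_j)$, where $f'$ and $d'$ refer to the end of the window.

Since the partners are distinct, the weights $(f_i^Tf'_{i'})^2$ give the endpoint distribution of a random walk started at $i$. At each step involving its position, the walk stays with probability $c^2$ and switches with probability $s^2$. Its level then changes by $\pm1$ or $\mp m$, respectively. This increment has mean $0$ and variance $m$, and at least one such step occurs. Hence the averaged value of $\psi$ does not decrease.

Now average over the partners. For $i\ne j$, let $p_1$ and $p_2$ be the probabilities that exactly one and that both of $i,j$ lie in $I_b$. If $p_2=0$, convexity gives (4.4) for this entry.

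Suppose $p_2>0$. All levels used in the window lie in a deterministic interval of length at most $4\ell$, and this interval contains $d_i$ and $d_j$. When exactly one index is used, the averaged value of $\psi$ therefore increases by at least $m$. By Lemma 4.1, $p_2\le(4\ell/M)(p_1+p_2)$, so $p_2\le8\ell p_1/M$. The multiplier of this entry thus changes on average by at most
$$3p_2-\frac{p_1}{32\ell q}\le0$$
for large $m$. This proves (4.4).

The windows of one parity are disjoint and consecutive. Let $G$ be the product of their operators $W$, with later windows on the left. By (4.4), $\mathbb E\|G\|_F^2\le\mathbb E\operatorname{tr}(G^*V_TG)\le2N^2$. Proposition 2.3 completes the proof. ∎

Fix such a schedule. Dyadic decomposition writes $L$ as a sum of $O(\log T)$ matrices, each made of submatrices of $\Phi\Phi^*$ on disjoint rows and columns. So $\|L\|\lesssim\|\Phi\|^2$. It follows that
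$$\|\Phi\|,\|L\|\lesssim1\ \text{very likely},\qquad\mathbb E\|\Phi\|^2,\ \mathbb E\|L\|^2\lesssim1.\tag{4.5}$$

Our first approximation to the standard part is $X_T$. Put $z^0_{r,i}=\langle P_{r,i},X_r\rangle$. By (4.2), $z^0_{0,j}=d_{0,j}$, and for $t\ge1$ we have $z^0_{t,0}=\pi_t\sqrt{2m}$ and $z^0_{t,i}=0$ for $i\ge1$. Let $\beta=\Phi X_T-z^0$ be the residual.

**Lemma 4.3.** *For uniform random signs, the following hold.*

(i) *For each fixed $v\in\mathbb R^{\mathcal I}$, it is very likely, uniformly in $v$, that $\langle v,\beta\rangle\lesssim\|v\|$.*

(ii) *It is very likely that, for every $r$, all entries in frame $r$ of*
$$X_T-X_r-\sqrt{2m}\sum_{r<t\le\min\{r+\ell,T\}}\pi_tc^{t-1-r}u_r\odot e_t$$
*are $\lesssim1$.*

*Proof.* Fix $r$, and for $t>r$ put $r_t=\max\{r,t-\ell-1\}$. Suppose $Y_t$ depends only on $\sigma_1,\dots,\sigma_{r_t}$, and let $a_t$ be the norm of its projection onto $\mathcal P_t$. By (4.1),
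$$\langle Y_t,u_{t-1}\odot e_t\rangle=c^{t-1-r_t}\langle Y_t,u_{r_t}\odot e_t\rangle+s\sum_{r_t<i<t}c^{t-1-i}\langle Y_t,e_i\odot e_t\rangle.\tag{4.6}$$
Write the last term as $\sigma_tZ_t$. Given the signs up to $r_t$, property (F) shows that $Z_t$ is a linear form in $\sigma_{r_t+1},\dots,\sigma_{t-1}$. By (4.3), its coefficient vector has norm at most $sa_t$. Hence (2.5) gives $Z_t\lesssim sa_t$ very likely.

Suppose it is very likely that $\sum_ta_t^2\lesssim V^2$ for a fixed number $V$. A second application of (2.5) shows that, very likely,
$$\sqrt{2m}\sum_t\pi_t\sigma_tZ_t\lesssim V.$$

For (i), take $r=0$ and $Y_t=\sum_{t'\le r_t}\sum_iv_{t',i}P_{t',i}$. By (4.2) and the orthogonality of nearby spaces $\mathcal P_t$,
$$\langle v,\beta\rangle=\sqrt{2m}\sum_t\pi_t\langle Y_t,u_{t-1}\odot e_t\rangle,\qquad\sum_ta_t^2=\|Lv\|^2.$$
The first term of (4.6) vanishes if $r_t=0$, because $Y_t$ is then diagonal. Otherwise it contains the factor $c^\ell$. Now use (4.5).

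For (ii), take $Y_t=Y=f_{r,j}\odot f_{r,j'}$, so that $\sum_ta_t^2\le\|\Phi Y\|^2$. For $t\le r+\ell$, the first terms of (4.6) are exactly those subtracted in the statement. The others contain the factor $c^\ell$. ∎

### 4.2. Construction of the standard part

Correcting $\beta$ within the same copy of the construction could create large entries, because $\beta$ depends on the frames. We therefore use several copies with different signs, and correct the residual of each copy in copies that are independent of it.

Let $\Gamma=\mathbb F_2^{\lceil6\log_2m\rceil}$. Given $g_1,\dots,g_T\in\Gamma$, put $\sigma_t^\chi=\sigma_t(-1)^{\chi\cdot g_t}$ for $\chi\in\Gamma$. Define
$$\bar L(\sigma)=\operatorname{avg}_\chi L(\sigma^\chi),\qquad E(\sigma)=\bar L+\bar L^T,\qquad J=8\nu+15.$$

**Lemma 4.4.** *The $g_t$ can be chosen so that independent copies $E_1,\dots,E_J$ of $E(\sigma)$ satisfy $\|E_J\cdots E_1\|\le|\mathcal I|^{-1/2}$ with probability at least $1-1/m$.*

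*Proof.* Block row $t\ge1$ of $L$ has the form $\sigma_tR_t(\sigma)$. Here $R_t$ depends only on earlier signs, and $\|R_t\|_F^2\le(\ell+1)\|\Phi\|^2$. The corresponding block row of $\bar L$ is
$$\sigma_t\operatorname{avg}_\chi(-1)^{\chi\cdot g_t}R_t(\sigma^\chi).$$
Fix $g_1,\dots,g_{t-1}$. By Parseval's identity, the average over $g_t$ of its squared Frobenius norm is $|\Gamma|^{-1}\operatorname{avg}_\chi\|R_t(\sigma^\chi)\|_F^2$. By (4.5), some $g_t$ makes the expected squared norm at most $m^{-3}$.

Each off-diagonal block of $\bar L\bar L^T$ is odd in the later of its two signs, so it has mean zero. Thus $\mathbb E\bar L\bar L^T\preceq m^{-3}I$. For every fixed $Y$,
$$\mathbb E\|\bar L^TY\|_F^2\le m^{-3}\|Y\|_F^2,\qquad\mathbb E\|\bar LY\|_F^2\lesssim\|Y\|_F^2.$$
Expand $E_J\cdots E_1$ into $2^J$ products. In each product or in its transpose, at least half of the factors have the form $\bar L^T$. Removing the independent factors from the left gives $\mathbb E\|E_J\cdots E_1\|_F^2\le|\mathcal I|m^{-J}$ for large $m$. Markov's inequality finishes the proof. ∎

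Fix these $g_t$. We next specify the entries that will amplify the dual part. Let $\xi\in\{\pm1\}^T$. For even $r,t\in[1,T]$ with $m<t-r\le3m$, put
$$h(r,t)=\pi_t\xi_r\xi_t\,\frac{(m+1)^2}{m(m-1)}\,c^{1-2(t-r)},\qquad h(r,t+1)=-c\,h(r,t).\tag{4.7}$$
All other values are zero, and every value is $O(1)$. Define $h\in\mathbb R^{\mathcal I}$ by $h_{t,i}=\sqrt2\,h(t-i,t)$ for $t,i\ge1$, and by zero elsewhere.

**Proposition 4.5.** *Let $\Omega=\Gamma\times\mathbb F_2^J$. There are signs $\sigma,\xi$, extensions of the $g_t$ to $\Omega$, and symmetric matrices $A_\omega$, $\omega\in\Omega$, with the following properties. Objects marked by $\omega$ use the signs $\sigma_t^\omega=\sigma_t(-1)^{\omega\cdot g_t}$.*

(i) *$\operatorname{avg}_\omega\Phi_\omega A_\omega=z^0+h$.*

(ii) *For each $\omega$, the bounds of Lemma 4.3(ii) hold with $A_\omega$ in place of $X_T$.*

(iii) *The linear map $(Y_\omega)_\omega\mapsto\operatorname{avg}_\omega\Phi_\omega Y_\omega$ is onto.*

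*Proof.* Choose $\sigma$, $\xi$ and the $J$ new bits of each $g_t$ independently and uniformly. Write $\omega=(\chi,a)$. Let $a_1,\dots,a_J$ be the neighbors of $a$ in the cube $\mathbb F_2^J$. For each $a$, the sign vectors $\sigma^{(0,a)},\sigma^{(0,a_1)},\dots,\sigma^{(0,a_J)}$ are independent and uniform.

Put $E_a=E(\sigma^{(0,a)})$ and $z_a=h-\operatorname{avg}_\chi\beta^{(\chi,a)}$. We seek matrices of the form
$$A_{(\chi,a)}=X_T^{(\chi,a)}+\Phi_{(\chi,a)}^*y_a.$$
Then (i) becomes $\sum_a(I+E_a)y_a=\sum_az_a$.

Let $Z_{a,0}=I$ and $Z_{a,i}=-E_{a_i}Z_{a,i-1}$. These matrices satisfy the telescoping identity
$$\sum_{i=1}^J(I+E_{a_i})Z_{a,i-1}=I-Z_{a,J}.\tag{4.8}$$
By Lemma 4.4, with probability $1-o(1)$ we have $\|Z_{a,J}\|\le|\mathcal I|^{-1/2}$ for all $a$. Then $I-Z_{a,J}$ is invertible, and (4.8) proves (iii). It also proves (i) for the choice
$$y_b=\sum_{(a,i):\,a_i=b}Z_{a,i-1}(I-Z_{a,J})^{-1}z_a.$$

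For (ii), we must bound the entries of the corrections. Let $Y=f_{r,j}\odot f_{r,j'}$ in the copy $(\chi,b)$. The number $\langle Y,\Phi_{(\chi,b)}^*y_b\rangle$ is a sum of $J$ terms
$$\langle v,(I-Z_{a,J})^{-1}z_a\rangle,\qquad v=Z_{a,i-1}^T\Phi_{(\chi,b)}Y.$$
By (4.5), $\|v\|\lesssim1$ very likely. The vector $v$ depends only on the signs at neighbors of $a$, so it is independent of $\sigma^{(0,a)}$ and $\xi$.

Lemma 4.3(i) therefore bounds each $\langle v,\beta^{(\chi,a)}\rangle$. Given $v$, the number $\langle v,h\rangle$ has the form $\sum_t\xi_t\sum_{r<t}\xi_ra_{rt}$ with $\sum a_{rt}^2=O(\|v\|^2)$. Two applications of (2.5) bound it as well. Hence $\langle v,z_a\rangle\lesssim1$ very likely.

The same bounds for coordinate vectors give $\|z_a\|\lesssim|\mathcal I|^{1/2}$. Consequently $\|(I-Z_{a,J})^{-1}z_a-z_a\|\lesssim1$. Together with Lemma 4.3(ii) and a union bound, this shows that all three properties hold with probability $1-o(1)$. ∎

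We now combine the copies into one matrix $A=\bigoplus_\omega A_\omega$. Its order is $N|\Omega|\le m^{2\nu+13}$ for large $m$. For a vector $x$ defined in every copy and for $\alpha\in\Omega$, put
$$x[\alpha]=|\Omega|^{-1/2}\big((-1)^{\omega\cdot\alpha}x^\omega\big)_{\omega\in\Omega}.$$
Then $\bigoplus_\omega x^\omega(y^\omega)^T=\sum_\alpha x[\alpha]y[\alpha]^T$, and for all matrices $Y_\omega$,
$$x[\alpha]^T\Big(\bigoplus_\omega Y_\omega\Big)y[\alpha']=\operatorname{avg}_\omega(-1)^{\omega\cdot(\alpha+\alpha')}(x^\omega)^TY_\omega y^\omega.\tag{4.9}$$
In particular, the vectors $f_{t,j}[\alpha]$ form an orthonormal basis for each $t$. The input to Algorithm 1 will be written in the basis for $t=0$.

Since $e_t[\alpha]=\sigma_tf_{t-1,j_t}[\alpha+g_t]$, the passage from basis $t-1$ to basis $t$ consists of $|\Omega|$ rotations (4.1) in disjoint coordinate planes. We call them *round $t$*. By Proposition 4.5(i), the initial diagonal elements are the levels $d_{0,j}$, and
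$$u_{t-1}[\alpha]^TAe_t[\alpha]=\pi_t\sqrt m,\qquad w_r[\alpha]^TAe_t[\alpha]=h(r,t)\quad(0<t-r\le\ell).\tag{4.10}$$

**Lemma 4.6.** *These rotations are Jacobi rotations for $A$. At any stage of round $t$, the pivots of rounds $t$ and $t+1$ that are present in the matrix have modulus $\sqrt m$. All other off-diagonal entries have modulus at most $c\sqrt m$. After round $T$, all off-diagonal entries are $\lesssim1$.*

*Proof.* By (4.10) and induction, the diagonal elements are always the levels, and (4.1) diagonalizes the pivot block.

By Proposition 4.5(ii) and (4.9),
$$A=\bigoplus_\omega X_t^\omega+\sqrt{2m}\sum_\alpha\ \sum_{t<t'\le\min\{t+\ell,T\}}\pi_{t'}c^{t'-1-t}u_t[\alpha]\odot e_{t'}[\alpha]+R,$$
where $R$ has entries $\lesssim1$ in basis $t$. The same bound holds during round $t$, because each intermediate basis vector is a unit combination of at most two vectors of basis $t$. The case $t=T$ gives the last assertion.

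The only off-diagonal entries of the first term are the pending pivots of round $t$. The second term contributes at most $s\sqrt m\le1$ between $e_t[\alpha]$ and $e_{t'}[\alpha]$. Thus every off-diagonal entry is $\lesssim1$, except possibly those of the form $u_r[\alpha]^TAe_{r+i}[\alpha]$. Here $u_r[\alpha]$ belongs to the current basis, $r\in\{t-1,t\}$ and $1\le i\le\ell+1$.

For $i>m$, such an entry has modulus at most $(c^m+o(1))\sqrt m<0.8\sqrt m$. For $i\le m$, the vector $u_r-c^{i-1}u_{r+i-1}$ is a combination of $w_{r+1},\dots,w_{r+i-1}$. Since $h$ vanishes at lags up to $m$, (4.10) shows that the modulus is exactly $c^{i-1}\sqrt m$. The entries with $i=1$ are the pivots. ∎

### 4.3. Growth of the dual part

Let $\kappa_{t,\alpha}$ be the coefficient in (2.4) for rotation $\alpha$ of round $t$. Put $\mathcal K=\sum_{t,\alpha}\kappa_{t,\alpha}\,u_t[\alpha]\wedge w_t[\alpha]$.

**Lemma 4.7.** *There is a real symmetric $B$ with $0<\|B\|=O(m^2)$ for which both $|\kappa_{T,0}|$ and $|w_T[0]^T\mathcal K\,u_T[0]|$ equal $(1+o(1))c^{-T}$.*

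*Proof.* By (F), inner products between the vectors $u,w,e$ at times at most $\ell$ apart do not depend on $\omega$. By (4.9), such vectors with different labels $\alpha$ are orthogonal. We fix a label and omit it.

For $t-\ell\le r<t$, (4.1) gives $(u_r\wedge w_r)w_t=sc^{t-1-r}w_r$ and $u_t^T(u_r\wedge w_r)=c^{t-r}w_r^T$. Also $u_t^T[A,u_t\wedge w_t]w_t=\pi_t(m+1)$. Hence (2.4) reads
$$\pi_t(m+1)\kappa_t=\sum_{\max\{1,t-\ell\}\le r<t}c^{t-1-r}\kappa_r\,w_r^TA\Big(\frac{m-1}{m+1}e_t-2cs\,u_{t-1}\Big)-u_t^TBw_t+R_t,\tag{4.11}$$
where $|R_t|\le2\|A\|\sum_{r<t-\ell}\sum_{\alpha'}|\kappa_{r,\alpha'}|$. By Lemma 4.6, $\|A\|$ is polynomial in $m$.

We have $w_r^TAu_r=0$ and $w_r^TAu_t=c\,w_r^TAu_{t-1}+s\,h(r,t)$ for $0<t-r\le\ell$. By (4.7), $w_r^TAu_t$ therefore equals $s\,h(r,t)$ for even $t$ and vanishes for odd $t$.

Take
$$B=\sqrt2\sum_{t\le3m}b_t\sum_\alpha u_t[\alpha]\odot w_t[\alpha].$$
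Then $u_t^TBw_t$ equals $b_t$ for $t\le3m$ and vanishes for $3m<t\le\ell$. Put $y_t=c^t\xi_t\kappa_t$, and choose $b_1,\dots,b_{3m}$ successively so that $y_t=1$ for $t\le3m$. By (4.11), $b_t=O(m)$ and $b_1\ne0$.

For $t>3m$, equations (4.7) and (4.11) give
$$y_t=\frac1m\sum_{\substack{m<i\le3m\\ i\text{ even}}}y_{t-i}+\eta_t\quad(t\text{ even}),\qquad|y_t|\le C_0\max_{\substack{r<t\\ r\text{ even}}}|y_r|+|\eta_t|\quad(t\text{ odd}),$$
with an absolute constant $C_0$. The error $\eta_t$ comes from $R_t$ and $B$, and it contains the factor $c^\ell$. Thus $|\eta_t|\le2^{-m/3}(1+\max_{r<t}|y_r|)$, with the maximum taken over all labels.

The sum for even $t$ has exactly $m$ terms, so it is an average. By induction, $|y_t-1|\le t\,2^{-m/4}$ for even $t$, and $|y_t|\le2C_0+2$ for all $t$. Since $T$ is even, this proves the assertion for $\kappa_{T,0}$.

Finally, $w_T^T(u_r\wedge w_r)u_T$ equals $-1$ for $r=T$ and vanishes for $T-\ell\le r<T$. Earlier rounds contribute $o(c^{-T})$ to $w_T^T\mathcal Ku_T$. ∎

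**Theorem 4.8.** *For every $\delta>0$ and all sufficiently large $n$, there are real symmetric matrices $A,B$ of order $n$, with $p(A)=1$ and $B\ne0$, such that every run of Algorithm 1 with $\epsilon\le1/2$ satisfies*
$$\max_t\|B^{(t)}\|_{\max}\ge\exp(n^{2-\delta})\,\|B\|_{\max}.$$

*Proof.* We first remove the ties between consecutive rounds. Choose $p_1>p_2>\dots>p_T$ close to $\sqrt m$. Keep the schedule, the signs and the initial levels. At step $t$, redefine the angle and the two new levels by diagonalizing the block with off-diagonal element $\pi_tp_t$.

The frames and the maps $\Phi_\omega$ depend continuously on the $p_t$. By Proposition 4.5(iii), a small change in the $A_\omega$ gives the same initial diagonal and the pivots $\pi_tp_t$ in the new frames. This change tends to zero as all $p_t\to\sqrt m$.

For $p_t$ close enough to $\sqrt m$, Lemma 4.6 shows that the largest off-diagonal entries are always exactly the pending pivots of the current round. Every run thus performs the rounds in order. The order within a round is irrelevant, since its planes are disjoint. By Lemma 4.7 and continuity, we may also assume
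$$|\kappa_{T,0}|\ge\tfrac12c^{-T},\qquad|w_T[0]^T\mathcal K\,u_T[0]|\ge\tfrac12c^{-T}.\tag{4.12}$$

In step 3 of Algorithm 1, $|\kappa_{T,0}|$ is the modulus of an entry of $U^*B^{(t)}U$ divided by a number close to $m+1$. So some iterate has $\|B^{(t)}\|_{\max}\ge c^{-T}$, where
$$c^{-T}=(1+1/m)^{2mq^4}\ge\exp(m^{4\nu}).$$
Choose $\nu$ with $26/(2\nu+13)<\delta$. Given $n$, take the largest $m$ with $m^{2\nu+13}<n$. Pad both matrices with zeros and divide $A$ by $p_1$. All prescribed pivots now exceed $1/2$. Since $\|B\|=O(m^2)$ and $m^{4\nu}=(1-o(1))n^{2-26/(2\nu+13)}$, the theorem follows. ∎

Theorems 3.3 and 4.8 give the exponent of the growth factor.

**Corollary 4.9.** *If $\exp(-n^{o(1)})\le\epsilon\le1/2$, then $\rho_n(\epsilon)=\exp(n^{2+o(1)})$ as $n\to\infty$.*

One might hope that later iterations undo the growth. The next theorem shows that they need not, and that $\rho_n$ in Corollary 3.4 cannot be replaced by $\exp(n^{2-\delta})$.

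**Theorem 4.10.** *For every $\delta>0$, all sufficiently large $n$ and every $0<\epsilon\le n^{-2}$, there are real symmetric matrices $A,B$ of order $n$, with $\|A\|\le2$ and $\|B\|=1$, that have the following properties. The largest eigenvalue of $A$ is simple and at distance at least $1/2$ from the others. Every run of Algorithm 1 with tolerance $\epsilon$ returns the dual part of this eigenvalue with an error of at least $\epsilon\exp(n^{2-\delta})$.*

*Proof.* Take $A,B$ from the proof of Theorem 4.8, padded to order $n-1$ and not rescaled. Put
$$x=u_T[0],\quad y=w_T[0],\quad\Lambda=n^2,\quad\tau=\frac{\sqrt m}{2\Lambda},\quad\zeta=\frac{\epsilon\Lambda}2,\quad a=\tau(\Lambda I-A)x.$$
Since $\|A\|=O(qm+n\sqrt m)$, we have $\tau\|A\|=o(1)$. Run the algorithm with tolerance $\epsilon\Lambda\le1$ on
$$\tilde A=\begin{bmatrix}A&a+\zeta y\\(a+\zeta y)^T&\Lambda-\tau a^Tx\end{bmatrix},\qquad\tilde B=B\oplus0.$$
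Regard $x,y$ also as vectors in $\mathbb R^n$. The unit vector $v=(\tau x,1)/\sqrt{1+\tau^2}$ satisfies
$$\tilde Av=\Lambda v+\zeta'y,\qquad\zeta'=\zeta/\sqrt{1+\tau^2}.\tag{4.13}$$

The border is $\frac12\sqrt m\,x+O(1)$, so its norm is smaller than every prescribed pivot. The first $T$ rounds are therefore unchanged. By Lemma 4.6, the next pivot joins $x$ to the last coordinate. Since $y$ is orthogonal to this plane, (4.13) shows that the rotation makes $v$ a basis vector.

The off-diagonal part of its standard row has Euclidean norm $\zeta'<\epsilon\Lambda$. Rotations in other planes preserve this norm. Hence this row is never selected again, and its diagonal element is final. By (2.3) and (4.13), that element is
$$\Lambda+\Big(v^T\tilde Bv+\frac{2\zeta\tau}{1+\tau^2}\,y^T\mathcal Kx\Big)\varepsilon.$$

On the other hand, $\tilde A=\operatorname{diag}(0,\dots,0,\Lambda)+o(\Lambda)$ in norm. Its largest eigenvalue thus has gap $(1-o(1))\Lambda$. By (4.13), the corresponding unit eigenvector is within $O(\epsilon)$ of $v$. The exact dual part is therefore $v^T\tilde Bv+O(\epsilon\|B\|)$.

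Since $2\zeta\tau=\epsilon\sqrt m/2$, (4.12) gives an error of at least $\epsilon(c^{-T}-O(m^2))$ for large $m$. Dividing $\tilde A$ by $\Lambda$ and $\tilde B$ by $\|B\|$ completes the proof. ∎

## 5. Final Remarks

We have shown that the dual part in Algorithm 1 is bounded independently of the spectrum and the tolerance (Theorem 3.3). For relative tolerances between $\exp(-n^{o(1)})$ and $1/2$, its worst-case growth is $\exp(n^{2+o(1)})$ (Corollary 4.9). Growth of this size can appear in a computed eigenvalue (Theorem 4.10).

No bound depending only on $n$ holds for arbitrary pivots. For
$$A=\begin{bmatrix}0&\zeta&1\\\zeta&0&0\\1&0&0\end{bmatrix},\qquad B=\operatorname{diag}(1,-1,0),$$
with $\zeta>0$, eliminating the $(1,2)$ element creates dual entries of modulus $1/(2\sqrt2\,\zeta)$. In contrast, STEP 1 of the three-step algorithm in [2] uses rotations without a dual part and preserves $\|B\|_F$. Our results give a reason to postpone the dual corrections in this way even for a well-separated eigenvalue.

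The lower bounds are asymptotic worst-case statements. They require very large $n$ and make no claim about typical inputs. For unrestricted tolerances we have proved
$$n^{2-o(1)}\le\log\rho_n=O(n^{7/3}\log^2n),$$
and the exact exponent in that case remains open.
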